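\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{prf}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\FAR}{\textsc{FAR}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\opt}{\omega^\star}


\begin{document}

\begin{frontmatter}

\title{Bounding the FAR scheduler for Multi-Instance GPUs through one count of idle slices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Multi-Instance GPU (MIG) consists of slices that can be grouped only in certain prescribed ways. Villarrubia, Costero, Igual and Olcoz introduced \FAR, an algorithm that schedules independent moldable tasks on such a device. With reconfiguration times neglected, they showed that its makespan is within a factor $7/4$ of the optimum on one NVIDIA A30, $2-1/(4g)$ on $g$ A30s, and $2$ on one A100/H100. Their proof for the A100/H100 distinguishes cases according to which slices fall idle, and then invokes a theorem of Turek, Wolf and Yu. We give a short, self-contained proof of all these factors without that case analysis. It rests on one observation: while a task of size $s$ is waiting, at least $s$ slices are working and at most $s$ are idle, and on A30s none is idle. A single area inequality then gives every factor. Execution times need not be monotonic. Two small examples show that the single-GPU factors are best possible for the first two phases of \FAR.
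\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Context and motivation}

Many applications cannot keep a whole modern GPU busy. NVIDIA's Multi-Instance GPU (MIG) technology lets several of them share one device, which is divided into isolated parts that can be rearranged over time. A scheduler must then decide how much of the GPU each task receives, where it runs and when it starts.

Villarrubia et al.~\cite{FAR} formalized this problem and designed the algorithm \FAR (\emph{Family of Allocations and Repartitioning}) for it. Their main theoretical result is that, without reconfiguration costs, \FAR has approximation factor $7/4$ on an A30 and $2$ on an A100/H100. The second bound is the harder one, because slices of an A100/H100 can be idle while tasks are waiting. The original proof tracks which slices are idle. We show that it is enough to count them.

\subsection{MIG concepts and restrictions}\label{sec:mig}

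The device has $m$ \emph{slices} $S_0,\dots,S_{m-1}$. A task runs on an \emph{instance} $\I$, which reserves a set of slices and computes on $|\I|$ of them. We call $|\I|$ its \emph{size}. Instances can coexist when their reservations are disjoint.

Write $[p,q]$ for the instance that reserves and uses $S_p,\dots,S_q$. The A100/H100 has one exceptional instance, $[0,3]'$, of size $3$: it reserves $S_0,\dots,S_3$ but does not use $S_3$. The instances are the nodes of the \emph{repartitioning trees} of~\cite{FAR}. For the A30 ($m=4$) the tree is
\[
[0,3]\to[0,1],[2,3],
\]
and for the A100/H100 ($m=7$) it is
\begin{align*}
[0,6]&\to[0,3],[4,6], & [0,3]&\to[0,3]',\\
[4,6]&\to[4,5],[6,6], & [0,3]'&\to[0,1],[2,3].
\end{align*}
Arrows lead to children, and every node of size $2$ also has its two single slices as children. For $g$ A30s we take $g$ disjoint trees, so $m=4g$. The set of sizes is $C=\{1,2,4\}$ for A30s and $C=\{1,2,3,4,7\}$ for the A100/H100.

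The upper bounds use only three properties of these trees.
\begin{description}
\item[(P1)] The children of a node have smaller size than the node, and reserve disjoint subsets of its reservation.
\item[(P2)] For each $s\in C$ there are $\lfloor m/s\rfloor$ disjoint nodes of size $s$. (On the A100/H100 these numbers are $7,3,2,1,1$.)
\item[(P3)] At any time, at most $\delta$ of the slices reserved by running tasks are unused, where $\delta=0$ for A30s and $\delta=1$ for one A100/H100.
\end{description}

\subsection{Contributions}

As in the analysis of~\cite{FAR}, reconfiguration takes no time throughout this paper. The algorithm and its approximation factors are due to~\cite{FAR}. We contribute the following.

\begin{itemize}
\item We bound the number of idle slices in terms of the size of any waiting task (Section~\ref{sec:phase2}). The argument is the same for all sizes and both trees, and it replaces the case analysis of~\cite{FAR}.

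\item We obtain the factors $2-1/(4g)$ for $g$ A30s and $2$ for one A100/H100 from a single inequality (Section~\ref{sec:factor}). No outside result is needed, since the known facts about phases 1 and 3 and about successive batches are proved in a few lines each (Sections~\ref{sec:phase1}, \ref{sec:phase3} and~\ref{sec:multi}).

\item We show that $7/4$ on one A30 and $2$ on one A100/H100 are best possible for the schedule returned by phases 1 and 2 (Section~\ref{sec:tight}). This is not part of the proof of the factors.
\end{itemize}

\section{Scheduling problem}

\subsection{Specification and notation}

\begin{description}
\item[Input:] Independent tasks $T_1,\dots,T_n$, where $T_i$ takes time $t_i(s)>0$ on an instance of size $s\in C$.
\item[Goal:] Choose an instance and a start time for every task so as to minimize the makespan $\omega$, the time at which the last task ends.
\item[Constraints:] Tasks are not interrupted, and simultaneous tasks reserve disjoint sets of slices.
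\end{description}

The functions $t_i$ are arbitrary. The \emph{work} of $T_i$ at size $s$ is $w_i(s)=s\,t_i(s)$. A slice is \emph{working} when a task computes on it, and \emph{idle} otherwise. The total work of a schedule is thus the integral over time of the number of working slices.

Fix an optimal schedule, with makespan $\opt$, and let $s_i^\star$ be the size that it gives to $T_i$. Then
\begin{equation}\label{eq:opt}
t_i(s_i^\star)\le\opt \text{ for all } i,
\qquad
\sum_i w_i(s_i^\star)\le m\,\opt .
\end{equation}

\subsection{Related work}

Bounding a schedule by the work done before its last task starts goes back to Graham~\cite{Graham}. For parallel tasks on interchangeable processors, list scheduling has factor at most $2$ by a result of Garey and Graham~\cite{GG}. In that setting a waiting task of size $s$ leaves at most $s-1$ processors idle. Eyraud-Dubois, Mouni\'e and Trystram~\cite{EMT} reproved the bound by adding the utilizations at an early and a late instant. Our final inequality balances early and late utilization in the same spirit. Chen and Lai~\cite{CL} studied rigid tasks on subcubes of a hypercube, taken largest first and longest first, which is essentially phase 2 on the A30.

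For moldable tasks, the family of allocations in phase 1 is due to Turek, Wolf and Yu~\cite{TWY}, and so is the substance of Lemma~\ref{lem:alloc}. Ludwig and Tiwari~\cite{LT} gave a faster way to select an allocation. We claim no new idea for this step. The passage from one batch to many is due to Shmoys, Wein and Williamson~\cite{SWW}.

The only earlier proof of the A100/H100 factor that we know is in~\cite[Section~5.2]{FAR}. It considers three patterns of idleness among $S_4,S_5,S_6$ and subdivides two of them. It derives three different linear bounds on the makespan, and passes their maximum to the theorem of Turek et al. We keep its starting point, the area before a last task, and its observation that A30s have no idle slices while a task waits. The new step is Lemma~\ref{lem:idle}. It says that the A100/H100 exceeds the classical bound of $s-1$ idle processors by at most one, a loss that the factor $2$ can absorb.

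\section{\FAR: the three phases}

\subsection{Phase 1: Choosing the sizes}\label{sec:phase1}

An \emph{allocation} $a$ gives each task $T_i$ a size $a_i\in C$. Phase 1 builds a sequence of allocations. In the first, each $a_i$ minimizes $w_i$ over $C$. To get the next allocation, take a longest task $T_i$ and replace $a_i$ by a minimizer of $w_i$ over the sizes larger than $a_i$. If there is no larger size, the sequence ends. Ties may be broken arbitrarily, and several longest tasks may be updated at once. The sequence is finite because sizes only grow.

\begin{lemma}[after \cite{TWY}]\label{lem:alloc}
In some allocation of the sequence, every task takes time at most $\opt$ and the total work is at most $m\,\opt$.
\end{lemma}

\begin{prf}
The first allocation satisfies
\begin{equation}\label{eq:inv}
w_i(a_i)\le w_i(s_i^\star)\quad\text{for all } i.
\end{equation}
Suppose that $a$ satisfies \eqref{eq:inv} and that a longest task $T_i$ takes more than $\opt$. Then $T_i$ takes more time than in the optimal schedule, with no more work, so $a_i<s_i^\star$. Hence the sequence continues, and $s_i^\star$ is a candidate for the new size of $T_i$, so \eqref{eq:inv} is preserved. As the sequence is finite, we reach an allocation that satisfies \eqref{eq:inv} and has no task longer than $\opt$. By \eqref{eq:opt}, its total work is at most $m\,\opt$.
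\end{prf}

\subsection{Phase 2: Placing the tasks}\label{sec:phase2}

Phase 2 schedules every allocation of the sequence and keeps the shortest schedule. With zero reconfiguration times, Algorithm~1 of~\cite{FAR} treats an allocation as follows. Each root \emph{opens} at time $0$. Whenever an open node is free, it starts a longest unstarted task of its own size. If there is none, the node \emph{closes} and its children open immediately. Simultaneous events are handled in any order.

Open nodes are disjoint by (P1), so the schedule is feasible. The upper bounds will not use the rule that longer tasks go first.

\begin{lemma}\label{lem:idle}
At any time before a task of size $s$ starts, at least $s$ slices are working and at most $(m\bmod s)+\delta$ slices are idle.
\end{lemma}

\begin{prf}
Let $\I$ be any node of size $s$. It has not closed, because a task of its size is waiting. The first node that has not closed on the path from the root to $\I$ is open, and hence running a task. By (P1), this node has size at least $s$, which proves the first claim. It also reserves all the slices of $\I$.

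Apply this to the $\lfloor m/s\rfloor$ disjoint nodes given by (P2). Running tasks reserve at least $s\lfloor m/s\rfloor=m-(m\bmod s)$ slices, and by (P3) at most $\delta$ of these are idle.
\end{prf}

\subsection{Phase 3: Refining the schedule}\label{sec:phase3}

Phase 3 moves and swaps tasks between nodes of equal size. Each node still runs its tasks consecutively, directly after its parent. The makespan is therefore the maximum over slices $S$ of $end(S)$, the total duration of the tasks on nodes that reserve $S$.

In a round that begins with makespan $\omega$, a move or swap transfers a net duration $\Delta>0$ from one node to another node $\I$. It is accepted only if $end(S)+\Delta<\omega$ for every slice $S$ reserved by $\I$. No other value $end(S)$ grows, so phase 3 does not increase the makespan.

\section{Multi-batch}\label{sec:multi}

Suppose that tasks are released over time, and that all pending tasks form a new batch as soon as no batch is running. Let $\Omega$ be the optimal makespan of a scheduler that knows all tasks in advance and respects their release times. If every batch is scheduled within a factor $\rho\ge1$ of its own optimum, then the overall makespan is at most $2\rho\,\Omega$. That is, the \emph{competitive ratio} is at most $2\rho$~\cite{SWW}.

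We recall the reason. A batch of tasks released no earlier than $\sigma$ lasts at most $\rho(\Omega-\sigma)$. If the last batch starts at the common release time $\sigma$ of its tasks, it ends by $\sigma+\rho(\Omega-\sigma)\le\rho\,\Omega$. Otherwise it directly follows a batch that began at a time $\sigma$ before any of its tasks was released, and it ends by $\sigma+\rho\,\Omega+\rho(\Omega-\sigma)\le2\rho\,\Omega$.

\section{Approximation factor}\label{sec:factor}

\begin{theorem}[\cite{FAR}]\label{th:main}
Suppose that reconfiguration takes no time. For arbitrary positive execution times, the makespan of \FAR is at most $\bigl(2-\frac1{4g}\bigr)\,\opt$ on $g$ A30s, in particular at most $\frac74\,\opt$ on one A30, and at most $2\,\opt$ on one A100/H100.
\end{theorem}

To prove this, scale time so that $\opt=1$. Take the allocation of Lemma~\ref{lem:alloc}, and let $\omega\ge1$ be the makespan of its phase 2 schedule. The output of \FAR is no longer than this schedule, so it suffices to bound $\omega$.

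Consider a task that ends at $\omega$. Let $s$ be its size, and put $d=(m\bmod s)+\delta$. The task starts no earlier than $\omega-1$, so by Lemma~\ref{lem:idle} at least $m-d$ slices work throughout $[0,\omega-1)$. At least $s$ slices work throughout $[\omega-1,\omega)$, by the same lemma while the task waits and trivially while it runs. The total work is at most $m$, so
\begin{equation}\label{eq:main}
(m-d)(\omega-1)+s\le m .
\end{equation}

\subsection{Factor of the A30}

Here $s$ divides $m=4g$ and $\delta=0$, so $d=0$. Then \eqref{eq:main} gives
\[
\omega\le 2-\frac sm\le 2-\frac1{4g}.
\]

\subsection{Factor of the A100/H100}

Here $d=(7\bmod s)+1$, so $d\le s$ and $d<7$. Then \eqref{eq:main} gives
\[
\omega\le 1+\frac{7-s}{7-d}\le 2 .
\]
This completes the proof of Theorem~\ref{th:main}.\hfill$\square$

\subsection{Accompanying bounds}

Under the batching rule of Section~\ref{sec:multi}, Theorem~\ref{th:main} gives the competitive ratios stated in~\cite{FAR}: $7/2$ on one A30, and $4$ on several A30s or on one A100/H100.

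The two intermediate results of~\cite{FAR} were not needed above, but they also follow. Let $W$ be the total work of an allocation and $h$ its longest execution time. First, suppose that an algorithm for fixed allocations guarantees $\omega\le\max_k(\alpha_kW+\beta_kh)$ with $\alpha_k,\beta_k\ge0$. On the allocation of Lemma~\ref{lem:alloc} it achieves $\omega\le\max_k(\alpha_km+\beta_k)\,\opt$. This is the theorem of Turek et al.\ as used in~\cite[Theorem~1]{FAR}.

Second, schedule any allocation by phase 2 on the A100/H100. Let a last task have size $s$ and start time $b$, and put $c=\max(s,7-d)$. Lemma~\ref{lem:idle} gives $cb+s(\omega-b)\le W$, and hence $\omega\le W/c+(1-s/c)\,h$. For $s=1,2,3,4,7$ we have $c=6,5,5,4,7$, so
\[
\omega\le\max\bigl(\tfrac16W+\tfrac56h,\ \tfrac15W+\tfrac35h,\ \tfrac14W\bigr).
\]
This is exactly the bound produced by the case analysis in~\cite{FAR}.

\section{Worst-case evaluation}\label{sec:tight}

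On a single GPU, the factors of Theorem~\ref{th:main} cannot be lowered for phases 1 and 2, even if times are non-increasing in the size. Let $0<\varepsilon<1/3$, and let $X$ be a task that takes time $1$ at every size.

\subsection{Example for the A30}

Add three tasks $Y$ that take time $1+\varepsilon$ at sizes $1$ and $2$, and time $1/4$ at size $4$. Giving one slice to each task shows that $\opt\le1+\varepsilon$. In phase 1, every $Y$ has size $4$ throughout. No two tasks can then overlap, so the makespan is $7/4$.

\subsection{Example for the A100/H100}

Add three tasks $Y$ that take time $1+\varepsilon$ at sizes $1$ and $2$, and time $1/3$ at larger sizes. Add also a task $Z$ that takes time $4$ at sizes $1$ and $2$, and time $1+\varepsilon$ at larger sizes. Running $Z$ on $[4,6]$ and the other tasks on single slices shows that $\opt\le1+\varepsilon$.

In phase 1, $X$ keeps size $1$ and every $Y$ keeps size $3$, while $Z$ takes the sizes $3,4,7$ in turn. At size $3$ or $4$, $Z$ occupies one branch below the root until time $1+\varepsilon$, and the tasks $Y$ occupy the other until time $1$. At size $7$, $Z$ occupies the root until time $1+\varepsilon$. Thus $X$ never starts before time $1$, and phase 2 returns a makespan of at least $2$.

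As $\varepsilon\to0$, the ratios in the two examples tend to $7/4$ and $2$.

\section{Conclusions}

Without reconfiguration costs, the guarantees of \FAR follow from two facts. Some allocation has total work at most $m\,\opt$ and no task longer than $\opt$. A waiting task of size $s$ keeps at least $s$ slices working and at most $(m\bmod s)+\delta$ idle. Inequality~\eqref{eq:main} depends on the hardware only through (P1)--(P3), so it also holds for any other device with these properties. We have not determined whether phase 3 lowers the worst-case factor on the A100/H100.

\begin{thebibliography}{9}

\bibitem{CL}
G.-I. Chen, T.-H. Lai, Scheduling independent jobs on hypercubes, in: STACS 88, Lecture Notes in Computer Science, vol.~294, Springer, 1988. doi:10.1007/BFb0035851.

\bibitem{EMT}
L.~Eyraud-Dubois, G.~Mouni\'e, D.~Trystram, Analysis of scheduling algorithms with reservations, in: IEEE International Parallel and Distributed Processing Symposium (IPDPS), 2007.

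\bibitem{GG}
M.~R. Garey, R.~L. Graham, Bounds for multiprocessor scheduling with resource constraints, SIAM Journal on Computing 4~(2) (1975) 187--200.

\bibitem{Graham}
R.~L. Graham, Bounds on multiprocessing timing anomalies, SIAM Journal on Applied Mathematics 17~(2) (1969) 416--429.

\bibitem{LT}
W.~Ludwig, P.~Tiwari, Scheduling malleable and nonmalleable parallel tasks, in: Fifth Annual ACM-SIAM Symposium on Discrete Algorithms, 1994, pp. 167--176.

\bibitem{SWW}
D.~B. Shmoys, J.~Wein, D.~P. Williamson, Scheduling parallel machines on-line, SIAM Journal on Computing 24~(6) (1995) 1313--1331.

\bibitem{TWY}
J.~Turek, J.~L. Wolf, P.~S. Yu, Approximate algorithms for scheduling parallelizable tasks, in: Fourth Annual ACM Symposium on Parallel Algorithms and Architectures, 1992, pp. 323--332.

\bibitem{FAR}
J.~Villarrubia, L.~Costero, F.~D. Igual, K.~Olcoz, Leveraging Multi-Instance GPUs through moldable task scheduling, Journal of Parallel and Distributed Computing 204 (2025) 105128. arXiv:2507.13601.

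\end{thebibliography}

\end{document}
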